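# Exact Step-Size Conditions for the Shrinking Projection Method with Inverse-Strongly Monotone and Hemi-Relatively Nonexpansive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the parameters of the shrinking projection method may tend to zero. Let $A$ be an inverse-strongly monotone mapping on a Hilbert space, used with resolvent parameters $r_n$, and let $S$ be a Lipschitz hemi-relatively nonexpansive mapping with a fixed point that is a zero of $A$. If each step adds one half-space and $S$ is relaxed in proportion to $r_n$, then convergence to a solution is guaranteed exactly when $\sum r_n=\infty$. If each step adds separate half-spaces for $S$ and $A$, and the relaxation of $S$ stays away from zero, then for nonincreasing $r_n$ the exact condition is $\sum r_n/\log(n+2)=\infty$. The logarithm is needed even for nonexpansive $S$ and affine $A$. We also give sufficient conditions in a class of Banach spaces containing $L^p$, $1<p\le2$.

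**Keywords** shrinking projection method; inverse-strongly monotone mapping; hemi-relatively nonexpansive mapping; vanishing step sizes.

**MR(2020) Subject Classification** 47H05; 47H09; 47J25

## 1. Introduction

Let $E$ be a uniformly smooth and uniformly convex real Banach space with duality mapping $J$, and put $\phi(y,z)=\|y\|^2-2\langle y,Jz\rangle+\|z\|^2$. Let $C\subset E$ be closed and convex, $S:C\to C$ a closed hemi-relatively nonexpansive mapping, and $A:C\to E^*$ an $\alpha$-inverse-strongly monotone mapping. Rao and Huang [1] look for a fixed point of $S$ that solves the generalized equilibrium problem given by $A$ and a bifunction $f$. For $f=0$, which is the case considered here, their method is $x_0=x\in C$, $C_0=C$ and

$$
\begin{cases}
y_n=J^{-1}(a_nJx_n+(1-a_n)JSx_n),\\
u_n\in C,\quad \langle y-u_n,\ r_nAu_n+Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,x_n)\},\\
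x_{n+1}=\Pi_{C_{n+1}}x.
\end{cases}\tag{1.1}
$$

They prove strong convergence when $\liminf a_n(1-a_n)>0$ and $\inf r_n>0$. Their proof uses only that $A$ is monotone and continuous. We ask whether the unused strength of the hypothesis on $A$ can be exchanged for smaller steps, and exactly how small these can be.

The answer depends on how $A$ is combined with $S$. So, for $C=E$, we also consider the variant that gives each mapping its own half-space:

$$
\begin{cases}
y_n=J^{-1}(a_nJx_n+(1-a_n)JSx_n),\qquad Ju_n+r_nAu_n=Jx_n,\\
C_{n+1}=\{z\in C_n:\phi(z,y_n)\le\phi(z,x_n),\ \phi(z,u_n)\le\phi(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x.
\end{cases}\tag{1.2}
$$

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [2], who assumed $\sup a_n<1$. Takahashi and Zembayashi [3] adapted it to equilibrium problems. Kimura and Takahashi [4] used one half-space for each member of a family of mappings and required only $\liminf a_n<1$. This is the weakest published condition we know, and it still excludes steps that tend to zero. Later work also allows errors; see [5]. Divergent series conditions are classical for the Mann and proximal point iterations [6, 7], and vanishing resolvent parameters were recently studied for viscosity iterations [8]. For shrinking projections in Hilbert space, the square summability of $\|x_{n+1}-x_n\|$ leads only to conditions on the *squares* of the steps.

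We prove the following in Hilbert space.

- Suppose that $S$ is Lipschitz, $1-a_n$ is proportional to $r_n$, and $C=E$ or $A=0$. Then $\sum r_n=\infty$ is the exact condition for (1.1) (Theorem 3.1). In particular, $\sum(1-a_n)=\infty$ is the exact condition for the original method of [2] with one nonexpansive mapping.
- Suppose that $\limsup a_n<1$ and $r_n$ is nonincreasing. Then $\sum r_n/\log(n+2)=\infty$ is the exact condition for (1.2) (Theorems 3.4 and 3.5).

Thus, with $r_n=1/((n+2)\log(n+2))$, the method always finds a zero of $A$ when $A$ is treated alone. It can fail once we add the half-spaces of a nonexpansive mapping, although they all contain the solution.

The main new tool is Lemma 2.2, an exchange argument on the active constraints. Lemma 2.3 adapts the dyadic proof of the Rademacher–Menshov theorem, and the use of the Hilbert matrix in Theorem 3.5 comes from the standard proof that this theorem is sharp [9]. Revealing one new coordinate at each step is a device from oracle lower bounds [10].

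## 2. Preliminaries

Write $F(S)$ for the fixed point set of $S$. The mapping $S$ is *hemi-relatively nonexpansive* if $\phi(q,Sz)\le\phi(q,z)$ for all $q\in F(S)$ and $z\in C$. It is *closed* if its graph is closed. The mapping $A$ is *$\alpha$-inverse-strongly monotone* if
$$\langle y-z,Ay-Az\rangle\ge\alpha\|Ay-Az\|^2\qquad(y,z\in C).$$
It is then $1/\alpha$-Lipschitz. For a nonempty closed convex set $D$, the generalized projection $\Pi_Dx$ is the minimizer of $\phi(\cdot,x)$ on $D$, and by [11]

$$\phi(z,\Pi_Dx)+\phi(\Pi_Dx,x)\le\phi(z,x)\qquad(z\in D).\tag{2.1}$$

Throughout, we assume that there is $\kappa>0$ with

$$\phi(y,z)\ge\kappa\|y-z\|^2\qquad(y,z\in E).\tag{2.2}$$

This holds when $E$ is 2-uniformly convex [12]. In a Hilbert space $\phi(y,z)=\|y-z\|^2$, we take $\kappa=1$, and $\Pi_D$ is the metric projection $P_D$.

When $C=E$ or $A=0$, the solution set is $F=F(S)\cap A^{-1}0$. If $F\ne\emptyset$, then $F$ is closed and convex, each $u_n$ exists and is unique, and every $q\in F$ satisfies $\phi(q,y_n)\le\phi(q,x_n)$ and $\phi(q,u_n)\le\phi(q,x_n)$. These facts hold for both schemes and for all $a_n\in[0,1]$, $r_n>0$; see [1, Lemmas 2.1–2.4 and the proof of Theorem 3.1]. Hence $F\subset C_n$ for every $n$.

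In the next three lemmas, $C_0\supset C_1\supset\cdots\supset F\neq\emptyset$ are closed convex sets, $x\in C_0$ and $x_n=\Pi_{C_n}x$. We put
$$h(z)=\phi(z,x)/\kappa,\qquad h_n=h(x_n),\qquad \delta_n=h_{n+1}-h_n,\qquad d^2=h(\Pi_Fx).$$
The first lemma is the Cauchy sequence argument of [1].

**Lemma 2.1** *We have $0=h_0\le h_1\le\cdots\le d^2$ and*
$$\|x_m-x_n\|^2\le h_m-h_n\qquad(m\ge n).\tag{2.3}$$
*The sequence $\{x_n\}$ converges strongly to a point $\bar x$, and $\bar x=\Pi_Fx$ if $\bar x\in F$. If $m\ge n$ and $\phi(x_m,u)\le\phi(x_m,x_n)$, then also $\|x_m-u\|^2\le h_m-h_n$.*

**Proof** Apply (2.1) with $D=C_n$ to $z=x_m$ and to $z=\Pi_Fx$, and use (2.2). This gives all the inequalities, so $\{x_n\}$ is Cauchy. Since $h(\bar x)\le d^2$, a limit lying in $F$ minimizes $h$ on $F$. □

We consider vectors $v_n\in E^*$ such that

$$\|v_n\|\le G,\qquad \|v_k-v_j\|\le L\sqrt{h_{k+1}-h_j}\quad(j<k).\tag{2.4}$$

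**Lemma 2.2** *Assume (2.4), let $\tau_n\ge0$, and suppose that*
$$C_{n+1}=\{z\in C_n:\langle x_n-z,v_n\rangle\ge\tau_n\}\qquad(n\ge0).$$
*Then $\sum_n\tau_n\le3Gd+7Ld^2$.*

**Proof** If $\delta_n=0$, then $x_{n+1}=x_n$ and $\tau_n=0$. Fix $n$ with $\delta_n>0$. Call an index $k<n$ *active* if $\langle x_k-x_n,v_k\rangle=\tau_k$. Since $x_m\in C_{k+1}$ for $m>k$, we have

$$\langle x_m-x_n,v_k\rangle\le0\qquad(k\text{ active},\ m>k).\tag{2.5}$$

*Step 1. If $h_m<h_n$, there is an active $k\ge m$ with*

$$\frac{\langle x_n-x_{n+1},v_k\rangle}{\delta_n}\le\frac{\langle x_m-x_n,v_k\rangle}{h_n-h_m}.\tag{2.6}$$

Suppose not, and put
$$w=\frac{x_{n+1}-x_n}{\delta_n}+\sigma\,\frac{x_m-x_n}{h_n-h_m}.$$
For $\sigma>1$ close to $1$, we have $\langle w,v_k\rangle<0$ for every active $k\ge m$. By (2.5), $\langle w,v_k\rangle\le0$ for every active $k<m$. For small $\varepsilon>0$, the point $x_n+\varepsilon w$ is a convex combination of $x_m,x_n,x_{n+1}$, so it lies in $C_0$. It also satisfies the inactive constraints, and hence lies in $C_n$. Convexity of $h$ gives
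$$h(x_n+\varepsilon w)\le h_n+\varepsilon(1-\sigma)<h_n,$$
which contradicts $x_n=\Pi_{C_n}x$.

*Step 2. Put $\mu_0=1$ and, for $n\ge1$,*
$$\mu_n=\max_{i<n}\frac{h_{n+1}-h_i}{h_{n+1}-h_{i+1}}.$$
*Then*

$$\tau_n\le\sqrt2\,G\frac{\delta_n}{\sqrt{h_{n+1}}}+2\sqrt2\,L\delta_n\sqrt{\mu_n}.\tag{2.7}$$

If $h_n\le\delta_n$, this follows from $\tau_n\le G\sqrt{\delta_n}$ and $h_{n+1}\le2\delta_n$. Assume $h_n>\delta_n$. Call an active index $j$ *old* if $h_n-h_{j+1}>\delta_n$. Let $m=j+1$, where $j$ is the last old index, or $m=0$ if there is none. In both cases $h_n-h_m>\delta_n$.

Take $k$ from Step 1. It is not old, so
$$h_{n+1}-h_k\le\mu_n(h_{n+1}-h_{k+1})\le2\mu_n\delta_n.$$
By (2.3) and (2.4),

$$\tau_n\le\langle x_n-x_{n+1},v_n\rangle\le\langle x_n-x_{n+1},v_k\rangle+L\delta_n\sqrt{2\mu_n}.\tag{2.8}$$

If $m=0$, then (2.6) and $h_{n+1}<2h_n$ give
$$\langle x_n-x_{n+1},v_k\rangle\le\frac{G\delta_n}{\sqrt{h_n}}\le\frac{\sqrt2\,G\delta_n}{\sqrt{h_{n+1}}}.$$
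If $m=j+1$, then (2.5), applied to the active index $j$, gives
$$\langle x_m-x_n,v_k\rangle\le\langle x_m-x_n,v_k-v_j\rangle\le L\sqrt{h_n-h_{j+1}}\sqrt{h_n-h_j}.$$
Since $h_n-h_{j+1}\ge\frac12(h_{n+1}-h_{j+1})$, inequality (2.6) yields
$$\langle x_n-x_{n+1},v_k\rangle\le L\delta_n\sqrt{\frac{h_n-h_j}{h_n-h_{j+1}}}\le L\delta_n\sqrt{2\mu_n}.$$
In either case, (2.7) follows from (2.8).

*Step 3. Summation over the indices with $\delta_n>0$.* First,
$$\sum_n\frac{\delta_n}{\sqrt{h_{n+1}}}\le\int_0^{d^2}\frac{dt}{\sqrt t}=2d.$$
For the other term we use Kolmogorov's passage from a weak-type bound to integrability of the square root. If $\mu_n>\lambda>1$, then for some $i<n$,
$$(h_n,h_{n+1}]\subset\Big(h_{i+1},\ h_{i+1}+\frac{\delta_i}{\lambda-1}\Big).$$
The intervals on the left are disjoint, and $\sum_i\delta_i\le d^2$. Hence
$$\sum_{\mu_n>\lambda}\delta_n\le d^2\min\{1,(\lambda-1)^{-1}\},$$
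and therefore
$$\sum_n\delta_n\sqrt{\mu_n}\le d^2\Big(\sqrt2+\int_{\sqrt2}^\infty\frac{dt}{t^2-1}\Big)\le2.3\,d^2.$$
Summing (2.7) proves the lemma. □

Step 1 needs every constraint added to $C_0$ to come from the family $\{v_n\}$. The next lemma allows arbitrary additional constraints.

**Lemma 2.3** *Assume (2.4) and $\langle x_n-x_{n+1},v_n\rangle\ge\tau_n\ge0$ for all $n$. Then $\sum_n\tau_n/\log(n+2)<\infty$.*

**Proof** Put $\omega(j,k)=\langle x_j-x_k,v_j\rangle$, so that $\omega(j,k)\le Gd$. For $j<k<l$,
$$\omega(j,k)+\omega(k,l)-\omega(j,l)=\langle x_k-x_l,v_k-v_j\rangle\le L(h_l-h_j).$$
By bisection and induction on $i$, whenever $0<l-j\le2^i$,
$$\sum_{n=j}^{l-1}\tau_n\le\omega(j,l)+iL(h_l-h_j).$$
With $m_i=2^{2^i}$, this gives
$$\sum_{m_i\le n<m_{i+1}}\frac{\tau_n}{\log(n+2)}\le\frac{2^{-i}Gd+2L(h_{m_{i+1}}-h_{m_i})}{\log2}.$$
The right side is summable in $i$. □

We also use three classical facts.

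- A nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space [13].
- The matrix with entries $1/(l-i)$ for $i\ne l$, and zero diagonal, defines a skew-adjoint operator of norm at most $\pi$ on $\ell^2$ [14].
- A continuous mapping from a closed subset of a metric space into a convex subset of a normed space extends continuously with values in that convex set [15].

## 3. The main results

**Theorem 3.1** *Let $E$ be a Hilbert space and $C\subset E$ closed and convex. Let $S:C\to C$ be hemi-relatively nonexpansive and $\ell$-Lipschitz, and let $A:C\to E$ be $\alpha$-inverse-strongly monotone. Assume that $C=E$ or $A=0$, and that $F\ne\emptyset$. Let $a_n\in[0,1)$ satisfy $1-a_n=\rho r_n$ for a constant $\rho>0$. Then the sequence generated by (1.1) satisfies*

$$\sum_{n=0}^\infty r_n\|\rho(x_n-Sx_n)+Au_n\|^2\le20\Big(\rho(1+\ell)+\frac2\alpha\Big)\|x-P_Fx\|^2.\tag{3.1}$$

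*If $\sum r_n=\infty$, then $x_n\to P_Fx$ strongly. If $\sum r_n<\infty$, this conclusion fails for some data on the real line.*

**Proof** In both cases $u_n+r_nAu_n=y_n$. Thus $u_n=x_n-r_nv_n$, where $v_n=\rho(x_n-Sx_n)+Au_n$, and
$$C_{n+1}=\{z\in C_n:\langle x_n-z,v_n\rangle\ge\tfrac12r_n\|v_n\|^2\}.$$
For $j<k$, Lemma 2.1 gives

$$\|u_k-u_j\|\le\|u_k-x_{k+1}\|+\|x_{k+1}-u_j\|\le2\sqrt{h_{k+1}-h_j}.\tag{3.2}$$

So the second inequality in (2.4) holds with $L=\rho(1+\ell)+2/\alpha$. For $q=P_Fx$, (2.1) gives $\|u_n-q\|\le\|x_n-q\|\le d$. Hence we may take $G=Ld$, and Lemma 2.2 yields (3.1).

By Lemma 2.1, $x_n$ and $u_n$ tend to the same point $\bar x$. Therefore $v_n\to v=\rho(\bar x-S\bar x)+A\bar x$. If $\sum r_n=\infty$, then (3.1) forces $v=0$, and
$$0=\langle\bar x-q,v\rangle\ge\frac\rho2\|\bar x-S\bar x\|^2+\alpha\|A\bar x\|^2.$$
Thus $\bar x\in F$, so $\bar x=P_Fx$.

For the last assertion take $C=E=\mathbb R$, $S=0$, $A=0$ and $x=1$. Then $F=\{0\}$ and $x_{n+1}=(1-\rho r_n/2)x_n$. If $\sum r_n<\infty$, the limit is positive. □

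Taking $A=0$, $\rho=\ell=1$ and $\alpha\to\infty$ gives the following result for the method of [2].

**Corollary 3.2** *Let $S$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, with $F(S)\ne\emptyset$. Let $A=0$ and $a_n\in[0,1)$ in (1.1). Then*
$$\sum_{n=0}^\infty(1-a_n)\|x_n-Sx_n\|^2\le40\,\|x-P_{F(S)}x\|^2.$$
*The sequence converges to $P_{F(S)}x$ for all such data if and only if $\sum(1-a_n)=\infty$.*

The Lipschitz condition in Theorem 3.1 cannot be replaced by continuity. In the rest of the paper, $e_0,e_1,\dots$ is the usual basis of $\ell^2$.

**Example 3.3** Let $t_n=1-a_n\in(0,1]$ satisfy $\sum t_n^2<\infty$; for instance, $t_n=1/(n+1)$. Choose $\eta_n\in(0,1]$ with $\eta_n\to0$ and $K^2=\sum t_n^2/\eta_n^2<\infty$. Run (1.1) in $C=\ell^2$ with $A=0$ and $x=0$, prescribing
$$Sx_n=x_n+g_n,\qquad g_n=e_0+\eta_ne_{n+1}.$$
The $n$th half-space is $\{z:\langle z-x_n,g_n\rangle\ge t_n\|g_n\|^2/2\}$.

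Inductively, $x_n\in\operatorname{span}\{e_0,\dots,e_n\}$ and $x_n+(t_n/\eta_n)e_{n+1}\in C_{n+1}$. Hence $\|x_n\|\le K$. The point $q=(K+2)e_0$ satisfies $\langle q-x_n,g_n\rangle\ge2$, so it lies in every $C_n$, and
$$\|Sx_n-q\|^2\le\|x_n-q\|^2-2.$$
By boundedness, $\|Sx_n-q\|\le\sigma\|x_n-q\|$ for some $\sigma<1$ and all $n$.

The norms $\|x_n\|$ increase strictly, and $x_n\to\bar x\ne q$ by Lemma 2.1. Put $S\bar x=\bar x+e_0$. The mapping $z\mapsto(Sz-q)/\|z-q\|$ is continuous on the compact set $\{x_n\}\cup\{\bar x\}$. Extend it to a continuous mapping $\Gamma$ of $\ell^2$ into the closed ball of radius $\sigma$. Then $Sz=q+\|z-q\|\Gamma(z)$ is continuous and hemi-relatively nonexpansive, with $F(S)=\{q\}$. It generates $\{x_n\}$, which does not converge to $q$.

We now turn to (1.2). Suppose that, for some $s\ge2$ and every $R>0$, there is $\kappa_R>0$ with

$$\phi(y,z)\ge\kappa_R\|Jy-Jz\|^s\qquad(\|y\|,\|z\|\le R).\tag{3.3}$$

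This holds when $E^*$ has modulus of convexity of power type $s$ [11]. Thus (2.2) and (3.3) hold with $s=2$ in Hilbert spaces, and with $s=p/(p-1)$ in $L^p$, $1<p\le2$.

**Theorem 3.4** *Let $E$ be a uniformly smooth and uniformly convex Banach space satisfying (2.2) and (3.3). Let $S:E\to E$ be closed and hemi-relatively nonexpansive, let $A:E\to E^*$ be $\alpha$-inverse-strongly monotone, and assume $F\ne\emptyset$. Let $a_n\in[0,1]$ and $r_n>0$. The sequence generated by (1.2) converges strongly to $\Pi_Fx$ in each of the following cases:*

(i) *$S=I$ and $\sum r_n^{s-1}=\infty$;*

(ii) *$\limsup a_n<1$ and $\sum r_n^{s-1}/\log(n+2)=\infty$.*

**Proof** By Lemma 2.1, the sequences $x_n,y_n,u_n$ converge to one point $\bar x$, and (3.2) holds. Hence $v_n=Au_n$ satisfies (2.4) with $L=2/\alpha$ and some $G$, and $v_n\to A\bar x$. Since $Jx_n-Ju_n=r_nv_n$,
$$\phi(z,x_n)-\phi(z,u_n)=2r_n\langle x_n-z,v_n\rangle-\phi(x_n,u_n).$$
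The half-space belonging to $A$ is therefore $\{z:\langle x_n-z,v_n\rangle\ge\tau_n\}$, where, for a suitable $R$,
$$\tau_n=\frac{\phi(x_n,u_n)}{2r_n}\ge\frac{\kappa_R}2\,r_n^{s-1}\|v_n\|^s.$$

In case (i) there is no other constraint, and Lemma 2.2 gives $\sum\tau_n<\infty$. In case (ii), Lemma 2.3 gives $\sum\tau_n/\log(n+2)<\infty$. In both cases $A\bar x=0$.

In case (ii) we also have
$$(1-a_n)\|Jx_n-JSx_n\|=\|Jx_n-Jy_n\|\to0.$$
Thus $Sx_n\to\bar x$, and closedness gives $S\bar x=\bar x$. So $\bar x\in F$ in both cases, and Lemma 2.1 completes the proof. □

In Hilbert space, condition (i) is exact. Indeed, for $A=S=I$ on $\mathbb R$ we have
$$x_{n+1}=\Big(1-\frac{r_n}{2(1+r_n)}\Big)x_n,$$
which does not tend to zero if $x\ne0$ and $\sum r_n<\infty$. The next theorem shows that condition (ii) is exact for nonincreasing parameters.

**Theorem 3.5** *Let $\alpha>0$, and let $\{r_n\}$ be a positive nonincreasing sequence with $\sum r_n/\log(n+2)<\infty$. Then there are a nonexpansive mapping $S$ and an affine $\alpha$-inverse-strongly monotone mapping $A$ on $\ell^2$, and numbers $a_n\in\{\frac12,\frac{33}{65}\}$, with the following property. The set $F$ is a singleton, but the sequence generated by (1.2) from $x=0$ converges to a point outside $F$.*

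**Proof** We first prescribe the sequence. We then construct $S$ so that its half-spaces produce this sequence, and $A$ so that its half-spaces never interfere.

*Step 1. The scales.* For $j\ge0$ put
$$c_j=(3/4)^j,\qquad\theta_j=c_j^2\big(1+\log(1/c_j)\big),\qquad N_j=\lceil1/c_j\rceil-1.$$
Then $\theta_j$ decreases from $1$ to $0$, and $\theta_j\le c_j$. Also $N_0=0$ and $N_jc_j\le1\le(N_j+1)c_j$.

By monotonicity, $(n+1)r_n/\log(n+2)$ is bounded, so $r_n=O((n+2)^{-1/2})$. Let $n_j$ be the least $n$ with $r_n\le r_0\theta_j$; thus $n_0=0$. If $n_j\le n<n_{j+1}$, then
$$r_n>r_0\theta_{j+1}\ge\tfrac9{16}r_0\theta_j\ge\tfrac9{16}r_0c_j^2.$$
It follows that $\log(n+2)=O(1+\log(1/c_j))$, and hence $c_j^2=O(r_n/\log(n+2))$, with constants independent of $j$ and $n$. Therefore

$$\sum_j(n_{j+1}-n_j)c_j^2<\infty.\tag{3.4}$$

*Step 2. The sequence.* Divide the indices $0,1,2,\dots$ into consecutive *stages* $j=0,1,\dots$. Stage $j$ consists of
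$$B_j=\lceil(n_{j+1}-n_j)c_j\rceil+64$$
consecutive *blocks*. Each of these has $N_j+1$ indices, in *positions* $k=0,\dots,N_j$. Stage $j$ contains at least $n_{j+1}-n_j$ indices, so it begins no earlier than $n_j$. Consequently

$$r_n\le r_0\theta_j\qquad(n\text{ in stage }j).\tag{3.5}$$

Let $\xi_0=0$. Let $\xi_n$ be constant on each block and increase by $c_j/8$ after each block of stage $j$. By (3.4), $\xi_n$ has the finite limit $\xi=\sum_jB_jc_j/8$. For $n$ in stage $j$ and position $k$, define
$$x_n=\xi_ne_0+z_n,\qquad z_n=c_j(e_1+\dots+e_k).$$
Then $x_0=0$ and $\|z_n\|^2\le c_j$. Hence $x_n\to\xi e_0$.

*Step 3. An affine mapping.* On $H_1=e_0^\perp$, let $T$ be the operator with entries $T_{il}=1/(l-i)$ for $i\ne l$ and $T_{ii}=0$. Put $M=I+T$, so that $\langle z,Mz\rangle=\|z\|^2$, $\|M\|\le1+\pi$ and $\|M^{-1}\|\le1$. Let $\gamma=\sum_{i\ge1}i^{-2}e_i$, and define
$$A_0(te_0+z)=(t-\xi-64)e_0+Mz-\gamma\qquad(t\in\mathbb R,\ z\in H_1).$$
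This mapping is $(1+\pi)^{-2}$-inverse-strongly monotone. Its only zero is
$$q=(\xi+64)e_0+M^{-1}\gamma\ne\xi e_0.$$
We claim that

$$\langle x_n-x_m,A_0x_n\rangle\ge\frac{r_n}{2r_0}\qquad(m>n).\tag{3.6}$$

Let $n$ be in stage $j$ and position $k$, and write $c=c_j$. Suppose first that $m$ is in the same block, in position $l>k$. Then
$$
\begin{aligned}
\langle x_n-x_m,A_0x_n\rangle
&=c\sum_{i=k+1}^l\Big(\frac1{i^2}+c\sum_{i'=1}^k\frac1{i-i'}\Big)\\
&\ge c^2\Big(\frac1{c(k+1)^2}+\log(k+1)\Big)\ge\frac{\theta_j}2.
\end{aligned}
$$
The last inequality follows from $1/t+\log t\ge1$ with $t=c(k+1)^2$.

If $m$ is in a later block, then $\xi_m-\xi_n\ge c/8$ and $\|z_m\|^2\le c$. Since $\langle z_n,Mz_n\rangle\ge0$, $\langle z_m,\gamma\rangle\ge0$ and $\langle z_n,\gamma\rangle\le2c$, we get
$$\langle x_n-x_m,A_0x_n\rangle\ge8c-(1+\pi)c-2c\ge c\ge\theta_j.$$
Together with (3.5), this proves (3.6).

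*Step 4. The half-spaces of $A$.* Put $A=\beta A_0$, where $\beta>0$ will be small, and let $u_n+r_nAu_n=x_n$. Write $G_0=\sup\|A_0x_n\|$, and let $D$ be the diameter of $\{x_n\}$. Monotonicity gives $\|Au_n\|\le\|Ax_n\|\le\beta G_0$. Hence
$$\|Au_n-Ax_n\|\le(1+\pi)\beta^2G_0r_n.$$
For $m>n$, (3.6) now yields
$$\langle x_n-x_m,Au_n\rangle-\frac{r_n}2\|Au_n\|^2\ge\beta r_n\Big(\frac1{2r_0}-\beta(1+\pi)G_0D-\frac{\beta G_0^2}2\Big).$$
Fix $\beta$ so small that the right side is positive and $A$ is $\alpha$-inverse-strongly monotone. Then

$$\|x_m-u_n\|\le\|x_m-x_n\|\qquad(m>n).\tag{3.7}$$

*Step 5. The mapping $S$.* For $n$ in stage $j$ and position $k$, put
$$g_n=\frac{c_j}2e_0+b_n,\qquad b_n=\begin{cases}\dfrac{c_j}{16}e_{k+1},&k<N_j,\\[1mm]0,&k=N_j.\end{cases}$$
Prescribe $Sx_n=x_n+g_n$ and $Sq=q$. We check that these data are nonexpansive.

Let $m<n$ lie in stages $i\le j$. Since $\langle z_n,b_n\rangle=\langle z_m,b_m\rangle=0$, the inequality $\|Sx_n-Sx_m\|\le\|x_n-x_m\|$ is equivalent to

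$$(\xi_n-\xi_m)(c_i-c_j)+2\langle z_n,b_m\rangle+2\langle z_m,b_n\rangle\ge\tfrac14(c_i-c_j)^2+\|b_n-b_m\|^2.\tag{3.8}$$

All three terms on the left are nonnegative. There are three cases.

- If $i=j$ and the positions agree, the right side is zero.
- If $i=j$ and the positions differ, the left side is at least $c_j^2/8$, while the right side is at most $c_j^2/128$.
- If $i<j$, then $\xi_n-\xi_m\ge\frac18(c_i+\dots+c_{j-1})=\frac12(c_i-c_j)$. Moreover, $\frac14(c_i-c_j)^2\ge c_i^2/64\ge\|b_n-b_m\|^2$.

So (3.8) holds. Next, $\|M^{-1}\gamma\|\le2$ gives
$$2\langle q-x_n,g_n\rangle\ge64c_j-c_j/4\ge\|g_n\|^2,$$
that is, $\|Sx_n-q\|\le\|x_n-q\|$. Extend $S$ to a nonexpansive mapping of $\ell^2$. Then $F=\{q\}$.

*Step 6. The method generates $\{x_n\}$.* Let $n$ be in stage $j$ and position $k$. Set $a_n=33/65$ if $k<N_j$, and $a_n=1/2$ if $k=N_j$. With $y_n=x_n+(1-a_n)g_n$, the half-space $D_n=\{z:\|z-y_n\|\le\|z-x_n\|\}$ is
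$$D_n=\begin{cases}\{z:\langle z,e_0+\frac18e_{k+1}\rangle\ge\xi_n+c_j/8\},&k<N_j,\\ \{z:\langle z,e_0\rangle\ge\xi_n+c_j/8\},&k=N_j.\end{cases}$$
It contains $x_m$ for every $m>n$.

Now let $m\ge1$ be in stage $j$ and position $l$. The point $x_m$ lies on the boundary of $D_n$ when $n$ is the last index of the preceding block. The same holds for the $l$ earlier indices of its own block. Furthermore,
$$x_m=(\xi_m-8lc_j)e_0+\sum_{i=1}^l8c_j\Big(e_0+\frac18e_i\Big).$$
These coefficients are nonnegative: $l=0$ in stage $0$, and $\xi_m\ge B_0/8\ge8\ge8lc_j$ in later stages. Hence $\langle z-x_m,x_m\rangle\ge0$ for every $z\in D_0\cap\dots\cap D_{m-1}$. So $x_m$ is the projection of $0$ onto this intersection.

By (3.7), $x_m$ also lies in all the earlier half-spaces of $A$. Thus $x_m=P_{C_m}0$, and by induction (1.2) generates $\{x_n\}$. Its limit $\xi e_0$ is not in $F$. □

**Remark** The numbers $a_n$ in Theorem 3.5 satisfy the condition $\liminf a_n(1-a_n)>0$ of [1]. For $r_n=1/((n+2)\log(n+2))$, the pair $S,A$ on which (1.2) fails is nevertheless solved by (1.1) with $1-a_n=r_n$, by Theorem 3.1. We have not determined the exact condition for (1.2) when $\{r_n\}$ is not monotone, or whether the exponent $s-1$ is optimal outside Hilbert spaces. Our results also do not cover a nonzero bifunction $f$, or a nonzero $A$ together with a constraint $C\ne E$.
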